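# On the best choice of nodes in the discretization of isotropic covariograms

Claude

*Autonomous unpublished manuscript*

Nonparametric estimators of an isotropic covariogram in $\mathbb R^d$ are often sums of $n$ Bessel functions with nonnegative coefficients, and Gorsich and Genton (2004) proposed to place the nodes at zeros of a Bessel function. We determine how far other nodes can reduce the approximation error. For $d\ge2$ and spectral densities with a power tail of index $s$, as in the spherical and Matérn models, the best uniform error on a bounded interval has exact order $n^{-s-d/2}$, while the Bessel zeros cannot beat $n^{-s}$. The lower bound allows coefficients of either sign, and explicit nodes attain it for suitably smooth spectral densities. The gain in least squares is much smaller. If the range lies within the interval and the spectral density is asymptotic to a power, the Bessel zeros need asymptotically exactly twice the least possible number of nodes. Finally, for $d\ge2$ every continuous isotropic covariogram is within $O(1/n)$ of a nonnegative sum at all lags at once. In the plane this order is exact for every nonzero covariogram with a spectral density.

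**Keywords:** Fourier-Bessel series, lower bounds, nonlinear approximation, partial coloring, positive definiteness, Shapiro-Botha estimator.

## 1. Introduction

Kriging requires a covariogram that is positive definite and available at every distance. Shapiro and Botha (1991) obtained one without a parametric model by replacing Yaglom's (1957) spectral integral with a finite sum. The frequencies in that sum, called nodes, are left to the user, and Hall, Fisher and Hoffmann (1994) questioned the behavior of the method between the fitted lags. Gorsich and Genton (2004) took the nodes to be zeros of a Bessel function. The terms are then orthogonal, and a covariogram whose range lies within the fitting interval has nonnegative coefficients. See also Genton and Gorsich (2002) and the review by Bilchouris and Olenko (2024).

Gorsich and Genton call their discretization optimal because it is smooth and positive definite in the continuum. They also ask how many nodes to use and in which dimension to expand, but they give no error rates. Here we compare their nodes with the best possible ones. The answer depends on the norm. Under tail conditions stated below, the uniform error for $d\ge2$ can be divided by a factor of order $n^{d/2}$ and no more, while in least squares the number of nodes can be halved and no more. The lower bounds concern individual covariograms. They therefore apply to every estimator of this form, however its nodes and coefficients are computed from data.

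The closest quantitative results that we know of concern trigonometric sums. Random frequencies give a uniform error of order $n^{-1/2}$ on bounded sets, up to logarithms (Rahimi and Recht 2007). For periodic functions and signed coefficients, DeVore and Temlyakov (1995) showed that a free choice of frequencies gains a factor $n^{-1/2}$ in the uniform norm. This is the one-dimensional precedent for our upper bound. For the Matérn model of smoothness $\nu$, Barnett, Greengard and Rachh (2023) bound the uniform truncation error of an equally spaced grid with $m$ frequencies per half-axis by $O(m^{-2\nu})$. They conjecture a root mean square error $O(m^{-2\nu-d/2})$. We show that isotropic sums reach the latter exponent in the uniform norm, and that no nodes improve on it. Bases built from Gaussian scale mixtures, as in Wang and Ghosh (2026), pose a different approximation problem.

Section 2 sets up the problem and records the accuracy of the Bessel zeros. Section 3 treats the uniform error and Section 4 the least squares error. Section 5 gives examples. All proofs are collected in the appendix.

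## 2. Finite sums and the Bessel zeros

A continuous isotropic covariogram valid in $\mathbb R^d$ has the form

$$c(h)=\int_{[0,\infty)}\Omega_d(th)\,F(dt),\qquad \Omega_d(x)=\Gamma(d/2)(2/x)^{(d-2)/2}J_{(d-2)/2}(x),\tag{1}$$

where $F$ is a finite nonnegative measure. If $F(dt)=f(t)dt$, we call $f$ the spectral density. A *sum with $n$ nodes* is a function

$$c_n(h)=\sum_{j=1}^np_j\Omega_d(t_jh),\qquad t_j\ge0,\quad p_j\in\mathbb R.\tag{2}$$

It is *nonnegative* if all $p_j\ge0$, and it is then a valid covariogram.

We have $\Omega_d(x)=\mathrm E\cos(xU)$, where $U$ is one coordinate of a uniform random unit vector in $\mathbb R^d$. Hence $\Omega_d$ and all its derivatives are bounded by 1. Moreover,

$$|1-\Omega_d(x)|\le x^2/2,\qquad |\Omega_d(x)|\le C_d\,x^{-(d-1)/2}\qquad(x>0).\tag{3}$$

For $0<b\le\infty$, let $\|g\|_{[0,b]}$ be the supremum of $|g(h)|$ over lags $h\le b$, and put

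$$E_n(c,b)=\inf\{\|c-c_n\|_{[0,b]}:\ c_n\text{ is a nonnegative sum with }n\text{ nodes}\}.\tag{4}$$

We also use the norm $\|g\|_2^2=\int_{\|\mathbf x\|\le1}g(\|\mathbf x\|)^2d\mathbf x$. We say that $c$ has a *power tail of index* $s>0$ if it has a spectral density and, for some $K$,

$$f(t)\le K(1+t)^{-1-s},\qquad F(t,\infty)\ge K^{-1}(1+t)^{-s}\qquad(t\ge0).\tag{5}$$

The density may oscillate and have zeros.

On the interval $[0,1]$, Gorsich and Genton use the positive zeros $z_1<z_2<\cdots$ of $J_{(d-2)/2}$, which satisfy $z_j\sim\pi j$. The functions $\Omega_d(z_jh)$ are an orthogonal basis for $\|\cdot\|_2$. Put $\sigma_d=2^{d-1}\pi^{d/2}\Gamma(d/2)$ and $w_j=2/(z_jJ_{d/2}(z_j)^2)$, so that $w_j\to\pi$. If $c$ vanishes for $h\ge1$, it has a continuous spectral density. Fourier inversion and the usual norm formula (Watson 1958, Chapter 18) then give the coefficients and norms

$$p_j=w_jf(z_j),\qquad \|\Omega_d(z_j\,\cdot)\|_2^2=\sigma_dz_j^{1-d}/w_j.\tag{6}$$

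The following estimate is our benchmark. It also covers equally spaced nodes with a fixed spacing.

**Proposition 1.** *Let $c$ satisfy* (5) *and let $L>0$. There is $\kappa>0$ such that, for all large $n$, the uniform error on $[0,1]$ is at least $\kappa n^{-s}$ for every sum with nodes $z_1,\dots,z_n$, and for every nonnegative sum with nodes in $[0,Ln]$. If $c$ vanishes for $h\ge1$, the first $n$ terms with coefficients* (6) *have error $O(n^{-s})$.*

## 3. Node selection and the uniform error

We begin with all lags at once, assuming nothing about smoothness or range. For $l\in\mathbb Z$, let $m_l=F(2^l,2^{l+1}]$.

**Theorem 1.** *Let $d\ge2$ and $n\ge1$.*

(a) *For every covariogram* (1) *and every $1\le\beta\le d/2$,*

$$E_n(c,\infty)\le C_d\Big(\frac1n\sum_lm_l^{1/\beta}\Big)^\beta.\tag{7}$$

(b) *Over all covariograms* (1) *with $c(0)=1$,*

$$\frac1{2n+2}\le\sup_cE_n(c,\infty)\le\frac{C_d}n.\tag{8}$$

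(c) *If $F$ has a nonzero absolutely continuous part, there is $\kappa>0$, independent of $n$, such that $\|c-c_n\|_{[0,\infty]}\ge\kappa n^{-d/2}$ for every sum* (2).

In the plane, every nonzero covariogram with a spectral density thus has $E_n(c,\infty)$ of exact order $1/n$, whether it is rough or analytic. The restriction $d\ge2$ is necessary. A cosine sum returns arbitrarily close to its value at the origin, so for $d=1$ we have $E_n(c,\infty)\ge c(0)/2$ whenever $c(h)\to0$.

Smoothness does help on a bounded interval. The next theorem gives the joint dependence on the number of nodes and the length of the interval.

**Theorem 2.** *Let $d\ge2$ and let $c$ satisfy* (5). *There are $\kappa,C>0$, depending only on $d,s,K$, such that for all $n\ge1$ and $1\le b\le\infty$,*

$$\kappa\,n^{-d/2}\min(1,b/n)^s\le E_n(c,b)\le C\,n^{-d/2}\min(1,b/n)^s.\tag{9}$$

*The lower bound also holds for sums with coefficients of either sign.*

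A truncated Fourier-Bessel series discards the spectral mass above frequency $\pi n$, and all of that mass appears as error at $h=0$. Better sums represent it with sparse nodes at much higher frequencies. The oscillations that result are damped by $n^{-(d-1)/2}$ through the decay of $\Omega_d$, and by a further $n^{-1/2}$ through cancellation between nodes. We obtain this cancellation, without logarithmic loss, from the partial coloring method of Spencer (1985) in the form due to Lovett and Meka (2015). Its use for thinning a measure follows Matoušek (1996) and Reis and Rothvoss (2022).

The nodes so obtained depend on $c$. For smooth spectral densities, one explicit set of nodes suffices, and the coefficients are linear in $c$, as in (6).

**Theorem 3.** *Let $d\ge2$ and $s>0$. Let $c$ have a spectral density that is smooth on $(0,\infty)$ and satisfies*

$$|t^{i+1}f^{(i)}(t)|\le K_i\min(t^d,t^{-s}),\qquad i=0,1,2,\dots\tag{10}$$

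*Fix $q>\max\{d/(2s),\,3/2+s/d\}$. For $n\ge2$ and $1\le j\le n-1$, set*

$$t_j=n\Big(\frac j{n-j}\Big)^q,\qquad p_j=\frac{q\,n\,t_j}{j(n-j)}\,f(t_j).\tag{11}$$

*The resulting nonnegative sum has uniform error $O(n^{-s-d/2})$ on $[0,1]$.*

Formula (11) is the trapezoidal rule after a change of variable, a classical device (see Takahasi and Mori 1974). Its usual analysis requires the nodes to resolve the oscillations of the integrand. At high frequencies these nodes do not, and the cancellation comes from the convexity of $j\mapsto t_j$.

## 4. The least squares case

In the norm for which they give an orthogonal basis, the Bessel zeros are much closer to best. Here we can find the exact constant.

**Theorem 4.** *Let $d\ge1$ and let $c$ have a spectral density with $f(t)\sim At^{-1-s}$ as $t\to\infty$, where $A,s>0$. Put*

$$\rho(T)=A\Big(\frac{\sigma_d}{2s+d}\Big)^{1/2}T^{-s-d/2}.\tag{12}$$

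*As $n\to\infty$, the infimum of $\|c-c_n\|_2$ over sums with $n$ nodes is asymptotic to $\rho(2\pi n)$, whether or not the coefficients must be nonnegative. If $c$ vanishes for $h\ge1$, the least error with nodes $z_1,\dots,z_n$ is asymptotic to $\rho(\pi n)$.*

For such covariograms, $n$ free nodes are therefore worth asymptotically $2n$ Bessel zeros. Negative coefficients, clustered nodes and nonlinear optimization bring no further gain to first order.

## 5. Examples

The spherical model is $c(h)=1-\frac32h+\frac12h^3$ for $h\le1$ and zero beyond. Its spectral density for $d=3$ is

$$f_3(t)=3J_{3/2}(t/2)^2/t=(6/\pi)(1+\cos t)t^{-2}+O(t^{-3}).$$

Projection onto a plane gives $f_2(t)=\int_1^\infty f_3(tv)v^{-1}(v^2-1)^{-1/2}dv$ for $d=2$, and $f_2(t)\sim\frac32t^{-2}$ by the Riemann-Lebesgue lemma. Both densities satisfy (5) with $s=1$, and Theorem 4 applies when $d=2$.

The Matérn model has $f(t)$ proportional to $t^{d-1}(\lambda^2+t^2)^{-\nu-d/2}$ with $\lambda>0$. It satisfies (5), (10) and the tail hypothesis of Theorem 4 with $s=2\nu$. In (11), the single choice $q=5$ serves every $\lambda$ and every $1/4\le\nu\le3$ in dimensions 2 and 3.

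**Table 1.** *Order of the uniform error with $n$ nodes*

| Covariogram | Expanded in dimension | Bessel zeros, $[0,1]$ | Best nodes, $[0,1]$ | Best nodes, all lags |
|---|---|---|---|---|
| Spherical | 2 | $n^{-1}$ | $n^{-2}$ | $n^{-1}$ |
| Spherical | 3 | $n^{-1}$ | $n^{-5/2}$ | $n^{-3/2}$ |
| Matérn | $d\ge2$ | at least $n^{-2\nu}$ | $n^{-2\nu-d/2}$ | $n^{-d/2}$ |

The second row is the example that Gorsich and Genton use to compare nodes. Uniform accuracy $\varepsilon$ on $[0,1]$ takes of the order of $\varepsilon^{-1}$ Bessel zeros, while of the order of $\varepsilon^{-2/5}$ free nodes are necessary and sufficient. The table also shows the price of lowering the dimension of the expansion. For the Matérn model, passing from $\Omega_{d+2}$ to $\Omega_d$ multiplies the best error by a factor of order $n$.

## 6. Conclusions

We have found the exact order of the best uniform discretization of Yaglom's integral for $d\ge2$, both for each covariogram with a power tail and, over all lags, in the worst case. For spectral densities asymptotic to a power, we have also found the exact least squares constant. These results concern the error of discretization. The upper bounds use the true spectral measure and do not include sampling error, and we make no claim about the derivatives of the approximating sums.

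## Appendix

The letters $C$ and $\kappa$ denote positive constants that may change from line to line and never depend on $n$, $h$ or $b$. We use the Fourier transform $\hat\psi(\mathbf u)=\int\psi(\mathbf x)e^{\mathrm i\mathbf u^T\mathbf x}d\mathbf x$. If $\psi$ is integrable and radial with $\hat\psi(\mathbf u)=\Psi(\|\mathbf u\|)$, averaging over spheres gives

$$\int\psi(\mathbf x)\,(c-c_n)(\|\mathbf x\|)\,d\mathbf x=\int\Psi\,dF-\sum_jp_j\Psi(t_j).\tag{13}$$

Under (5) we have $F(t,\infty)\le Ks^{-1}(1+t)^{-s}$. Hence there are $B>1$ and $\kappa_1>0$, depending only on $s$ and $K$, with

$$F(t,Bt]\ge2\kappa_1t^{-s}\qquad(t\ge1).\tag{14}$$

**Proof of Proposition 1:** Enlarge $L$ so that $z_n\le Ln$ for all $n$, and put $T=Ln$. We may assume that the error $\varepsilon$ is at most 1. Then $\sum|p_j|$ is bounded by a polynomial in $n$. For a nonnegative sum this follows from $c_n(0)\le c(0)+1$. For the nodes $z_j$ it follows from orthogonality and the norm formula in (6).

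Choose a smooth, compactly supported $\Psi\ge0$ that vanishes on $[0,1]$ and equals 1 on $[2,2B]$. It is the transform of a radial Schwartz function $\psi$. Applying (13) to $T^d\psi(T\mathbf x)$ and using (14), we get

$$2\kappa_1(2T)^{-s}\le\varepsilon\int|\psi|+\Big(c(0)+\sum|p_j|\Big)\int_{\|\mathbf x\|>T}|\psi|.$$

The last term decays faster than any power of $n$, which proves the lower bound. If $c$ vanishes for $h\ge1$, then (5) and (6) give $p_j=O(j^{-1-s})$. The orthogonal series therefore converges uniformly to $c$ on $[0,1]$, with remainder $O(n^{-s})$. □

The lower bounds in Theorems 1(c), 2 and 4 come from one lemma. Let $\mathcal B_r$ be the set of $\chi$ such that $\chi(\|\mathbf u\|)$ is the transform of a real, smooth, radial function supported in the ball of radius $r$. The function $1-G$ below is a leverage function. Bounding its integral by a dimension is a standard idea; compare Borwein and Erdélyi (2006).

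**Lemma 1.** *Let $c_n$ be any sum* (2) *and let $0<\ell<1$. There is a continuous function $G$ with $0\le G\le1$ and $\int_0^\infty(1-G)\,dt\le2\pi n/\ell$ such that, for all $\chi\in\mathcal B_{1-\ell}$,*

$$\sigma_d\Big(\int G\chi\,dF\Big)^2\le\|c-c_n\|_2^2\int_0^\infty G\chi^2t^{d-1}dt.\tag{15}$$

**Proof:** Let $e_1,\dots,e_m$, with $m\le2n$, be a real orthonormal basis of the span of the functions $\cos t_ju$ and $\sin t_ju$ in $L^2[0,\ell]$. Set

$$G(t)=1-\ell^{-1}\sum_{k=1}^m\hat e_k(t)\hat e_k(-t).$$

Bessel's inequality applied to $e^{\mathrm itu}$ gives $0\le G\le1$ on the real line, and its equality case gives $G(t_j)=0$. Plancherel's identity gives $\int_0^\infty(1-G)\,dt=\pi m/\ell$.

The function $G$ is even and entire, and $|G(z)|\le(1+m)e^{\ell|\operatorname{Im}z|}$. For $\mathbf z\in\mathbb C^d$ we have $|\operatorname{Im}\sqrt{\mathbf z^T\mathbf z}|\le\|\operatorname{Im}\mathbf z\|$. By the Paley-Wiener-Schwartz theorem, $G(\|\mathbf u\|)$ is thus the transform of a distribution supported in the ball of radius $\ell$. So $G\chi$ is the transform of a smooth radial $\psi$ supported in the unit ball, and

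$$\int\psi^2=\sigma_d^{-1}\int_0^\infty G^2\chi^2t^{d-1}dt.$$

Now use (13), the Cauchy-Schwarz inequality and $G^2\le G$. □

We draw one consequence. Suppose that $F(dt)\ge\theta(t)dt$, where $0\le\theta\le M$ and $\theta$ vanishes outside $[0,T]$. If $b$ is finite and $bT\ge1$, every sum (2) satisfies

$$\|c-c_n\|_{[0,b]}\ge\kappa_d\,(bT)^{-d/2}\Big(\int\theta\,dt-\frac{4\pi nM}b\Big).\tag{16}$$

Indeed, rescaling the lags reduces this to $b=1$. Fix a nonnegative $\chi_0\in\mathcal B_{1/2}$ with $\chi_0\ge1$ on $[0,1]$, such as a multiple of the squared transform of a nonnegative bump of radius $1/4$. Apply (15) with $\ell=1/2$ and $\chi(t)=\chi_0(t/T)$. The integral on the right is at most $CT^d$, and $\int G\chi\,dF\ge\int G\theta\,dt\ge\int\theta\,dt-4\pi nM$.

The next three lemmas serve for the upper bounds.

**Lemma 2.** *Let $\mu$ be a measure of mass $m$ on $[0,T]$, and let $k\ge6bT$ be a positive integer. There is a nonnegative measure $\tilde\mu$ with at most $k$ atoms such that $|\int\Omega_d(th)\,d(\mu-\tilde\mu)|\le2^{1-k}m$ for $0\le h\le b$.*

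**Proof:** By Carathéodory's theorem for cones, some such $\tilde\mu$ on $[0,T]$ has the same moments of orders $0,\dots,k-1$ as $\mu$. Taylor's formula bounds the error by $2m(bT)^k/k!\le2m(e/6)^k$. □

We use the following result of Lovett and Meka (2015, Theorem 4 of the arXiv version). Let $\mathbf v_1,\dots,\mathbf v_m\in\mathbb R^N$, and let $\lambda_i\ge0$ satisfy $\sum_i\exp(-\lambda_i^2/16)\le N/16$. Then there is $\mathbf x\in[-1,1]^N$ with $|\mathbf v_i^T\mathbf x|\le\lambda_i\|\mathbf v_i\|$ for all $i$ and $|x_j|=1$ for at least $N/2$ indices. They state this with $|x_j|\ge1-\delta$ for any small $\delta>0$, and compactness allows $\delta=0$.

**Lemma 3.** *Let $\mu$ be a probability measure on $[1,2]$, and let $g_1=1,g_2,g_3,\dots$ be continuous real functions bounded by 1. For each integer $k\ge1$ there is a probability measure $\tilde\mu$ on $[1,2]$ with at most $64k$ atoms such that*

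$$\Big|\int g_i\,d(\mu-\tilde\mu)\Big|\le16\,k^{-1/2}\sqrt{\log_+(i/k)}\qquad\text{for all }i.$$

**Proof:** The probability measures on $[1,2]$ with at most $64k$ atoms form a weakly compact set, so it is enough to treat finitely many $g_i$. By Carathéodory's theorem we may then assume that $\mu$ has a finite number $M$ of atoms.

Suppose that $M>64k$, and let $N=\lceil M/2\rceil>32k$. The $N$ lightest atoms $t_1,\dots,t_N$ have masses $p_j\le1/N$. Put

$$\mathbf v_i=(p_jg_i(t_j))_{j\le N},\qquad\lambda_i^2=32\log_+(32i/N).$$

Then $\|\mathbf v_i\|\le N^{-1/2}$ and

$$\sum_i\exp(-\lambda_i^2/16)\le\int_0^\infty\min\{1,(N/(32u))^2\}\,du=N/16.$$

Take $\mathbf x$ as above. Changing its sign if necessary, we may assume that at least $N/4$ coordinates equal $-1$. Replace each $p_j$ by $p_j(1+x_j)$. The total mass is unchanged because $\lambda_1=0$, and at most $7M/8$ atoms remain. The integral of $g_i$ changes by at most $(64\log_+(i/k)/M)^{1/2}$.

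Repeat until at most $64k$ atoms remain. Summing from the last step backwards, the changes total at most $(\log_+(i/k)/k)^{1/2}\sum_{r\ge0}(7/8)^{r/2}$. The last sum is less than 16. □

Put $W(y)=\min(y,y^{-1/3})$, with $W(0)=0$. If a positive sequence $(y_l)_{l\in\mathbb Z}$ satisfies $y_{l+1}\ge\sqrt2\,y_l$, then $\sum_lW(y_l)$ is bounded by an absolute constant.

**Lemma 4.** *Let $d\ge2$, let $\mu$ be a measure of mass $m$ on $[T,2T]$, and let $k\ge1$ be an integer. There is a nonnegative measure $\tilde\mu$ with at most $192k$ atoms such that*

$$\Big|\int\Omega_d(th)\,d(\mu-\tilde\mu)\Big|\le C_d\,m\,k^{-d/2}\,W(Th/k)\qquad(h\ge0).$$

**Proof:** We may take $T=m=1$. Let $g_i(t)$ be $\Omega_d((i-1)t)$ divided by its maximum modulus on $[1,2]$. Apply Lemma 3 with $2k+1$ in place of $k$, and let $D(h)=\int\Omega_d(th)\,d(\mu-\tilde\mu)$, an even function. At integers $j$ we have $D(j)=0$ if $|j|\le2k$. If $|j|>2k$, then (3) and $d\ge2$ give

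$$|D(j)|\le C|j|^{-(d-1)/2}k^{-1/2}\sqrt{\log(|j|/k)}\le Ck^{-d/2}(|j|/k)^{-1/3}.$$

Let $\phi$ be a Schwartz function with $\hat\phi=1$ on $[-2,2]$ and $\hat\phi=0$ outside $[-3,3]$. Poisson summation gives $e^{\mathrm i\xi h}=\sum_je^{\mathrm i\xi j}\phi(h-j)$ for $|\xi|\le2$. Since $D$ is a signed mixture of such exponentials,

$$D(h)=\sum_{|j|>2k}D(j)\phi(h-j).$$

For $h\ge k$, the claim follows from $|j|^{-1/3}\le h^{-1/3}(1+|h-j|)^{1/3}$ and the decay of $\phi$. For $0\le h\le k$, every term has $|h-j|\ge k$, so $|D'(h)|\le Ck^{-d/2-1}$. As $D(0)=0$, the claim follows here too. □

**Proof of Theorem 1:** (a) An atom of $F$ at zero is reproduced by one node. We may assume that $S=\sum_lm_l^{1/\beta}$ is positive and finite. Put $\varepsilon=(S/n)^\beta$ and $y_l=(m_l/\varepsilon)^{1/\beta}$, so that $\sum_ly_l=n$. Call the block $(2^l,2^{l+1}]$ heavy if $y_l\ge1$, and light otherwise.

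We allocate nodes to the heavy blocks so that their errors peak at different lags. Let

$$u_l=\sum_j2^{-|j-l|/2}y_j.$$

Then $u_l\ge y_l$, $\sum_lu_l\le6n$ and $u_{l+1}\le\sqrt2\,u_l$. Apply Lemma 4 to each heavy block with $k_l=\lceil u_l\rceil\le2u_l$. This uses $O(n)$ nodes. Since $m_lk_l^{-d/2}\le m_ly_l^{-\beta}=\varepsilon$, the total error at lag $h$ is at most

$$C\varepsilon\sum_lW(2^lh/u_l)\le C\varepsilon,$$

because $2^l/u_l$ grows by a factor of at least $\sqrt2$ at each step.

Let $\mu$ be the restriction of $F$ to the light blocks. Its mass is $\varepsilon\sum_{y_l<1}y_l^\beta\le\varepsilon n$. Define $\tilde\mu$ by $\tilde\mu(0,t]=\varepsilon\lfloor\mu(0,t]/\varepsilon\rfloor$. It has at most $n$ atoms, and $\mu+\tilde\mu$ gives each block mass at most $3\varepsilon$. By (3), $|\Omega_d(x)-1_{\{x\le1\}}|\le CW(x)$. Hence for $h>0$,

$$\Big|\int\Omega_d(th)\,d(\mu-\tilde\mu)\Big|\le|(\mu-\tilde\mu)(0,1/h]|+C\varepsilon\sum_lW(2^lh)\le C\varepsilon,$$

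and the case $h=0$ follows by continuity.

We have reached error $C\varepsilon$ with $O(n)$ nodes. Dividing $n$ by a constant proves (7) for all $n$ above an absolute constant. For the remaining $n$, the single node 0 has error at most $\sum_lm_l\le S^\beta$.

(b) The upper bound is (7) with $\beta=1$. For the lower bound, let $R>1$ and

$$c(h)=\frac1{n+1}\sum_{i=0}^n\Omega_d(R^{4i}h).$$

Consider a nonnegative sum with error $\varepsilon\le1$, so that $\sum p_j\le2$. One of the $n+1$ disjoint intervals $(R^{4i-2},R^{4i+2})$ contains no node. For that $i$, put $h_\pm=R^{-4i\pm1}$. By (3) there is $\delta_R$, tending to zero as $R\to\infty$, such that $\Omega_d(th_-)-\Omega_d(th_+)$ has modulus at most $\delta_R$ for $t$ outside the interval and is at least $1-\delta_R$ for $t=R^{4i}$. Comparing $c-c_n$ at $h_-$ and $h_+$ gives $2\varepsilon\ge1/(n+1)-3\delta_R$. Let $R\to\infty$.

(c) Truncating the density of the absolutely continuous part gives $\theta,M,T$ as in (16), with $I=\int\theta\,dt>0$. Take $b=8\pi nM/I$. Then $bT\ge1$ because $I\le MT$, and the bracket in (16) equals $I/2$. □

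**Proof of Theorem 2:** By (5), $m_l\le K\min(2^l,2^{-ls})$. Thus (7) with $\beta=d/2$ gives $E_n(c,b)\le Cn^{-d/2}$ for all $b$.

For finite $b$, split $F$ at $n/b$. Lemma 2 replaces the lower part by $6n$ atoms, with error at most $2^{1-6n}c(0)\le Cn^{-s-d/2}$. The upper part charges only blocks with $2^{l+1}>n/b$, and over these $\sum m_l^{2/d}\le C(b/n)^{2s/d}$. By (7), $n$ further nodes approximate it within $Cn^{-d/2}(b/n)^s$. Since $b\ge1$, we obtain $E_{7n}(c,b)\le Cn^{-d/2}(b/n)^s$. Together with $E_n(c,b)\le c(0)\le K/s$, this proves the upper bound.

For the lower bound we may assume $b\le n$, since the error increases with $b$. Let $T_1=Ln/b$ with $L=\max(1,4\pi K/\kappa_1)$. Apply (16) with $T=BT_1$, $\theta=f1_{(T_1,T]}$ and $M=KT_1^{-1-s}$. By (14), the bracket is at least $\kappa_1T_1^{-s}$, while $bT=BLn$. □

**Proof of Theorem 3:** For $0<y<n$, let $\tau(y)=n(y/(n-y))^q$. Then

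$$\tau'=\frac{qn}{y(n-y)}\,\tau,\qquad\tau''=\frac{(q-1)n+2y}{y(n-y)}\,\tau',$$

so that $t_j=\tau(j)$ and $p_j=f(\tau(j))\tau'(j)$. Choose a smooth $\zeta\ge0$, supported in $[1/2,2]$, with $\sum_l\zeta(2^{-l}v)=1$ for $v>0$. Define

$$a_l(y)=\zeta\Big(\frac{2^{-l}y}{n-y}\Big)f(\tau(y))\tau'(y),$$

extended by zero outside $(0,n)$. The error of the sum is $\sum_lD_l(h)$, where

$$D_l(h)=\sum_ja_l(j)\Omega_d(h\tau(j))-\int a_l(y)\Omega_d(h\tau(y))\,dy.$$

Fix $l$, and write $T=n2^{ql}$, $k=n2^{-|l|}$, $M=\min(T^d,T^{-s})$ and $x=hT$. The function $a_l$ is supported in an interval of length $O(k)$ on which $\min(y,n-y)$ is comparable to $k$. There $\tau,\tau',\tau''$ are comparable to $T,T/k,T/k^2$. By (10) and the chain rule,

$$|\tau^{(i)}|\le C_iTk^{-i},\qquad|a_l^{(i)}|\le C_iMk^{-1-i}.\tag{17}$$

Choose $\kappa_0>0$, independent of $l$ and $n$, so that $x\le\kappa_0k$ implies $h\tau'\le1$ on this interval. We claim that, for every $r\ge1$,

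$$|D_l(h)|\le CMk^{-d/2}\ \text{ for all }h,\qquad|D_l(h)|\le C_rMk^{-r}\ \text{ if }x\le\kappa_0k.\tag{18}$$

If $k<1$, the sum has $O(1)$ terms, so $|D_l|\le CM/k$ and both bounds hold. Assume from now on that $k\ge1$.

Suppose that $x\le\kappa_0k$. By Poisson summation,

$$D_l(h)=\operatorname{Re}\mathrm E\sum_{m\ne0}\int a_l(y)e^{\mathrm i(hU\tau(y)-2\pi my)}dy.$$

The derivative of the phase has modulus at least $|m|$, and its derivative of order $i\ge2$ is $O(k^{1-i})$. By (17), integrating by parts $r$ times bounds the integral by $C_rM(k|m|)^{-r}$. As $r$ is arbitrarily large, both bounds follow.

Suppose that $x>\kappa_0k$. Hankel's expansion (Watson 1958, Section 7.2) gives

$$\Omega_d(z)=z^{-(d-1)/2}\operatorname{Re}\big(e^{\mathrm iz}H(z)\big),$$

where $H(z)$ and $zH'(z)$ are bounded for $z$ bounded away from zero. So the summand is the real part of $e^{\mathrm ih\tau(y)}$ times an amplitude whose supremum and total variation are at most $CMk^{-1}x^{-(d-1)/2}$.

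Van der Corput's estimate (Titchmarsh 1986, Theorem 5.9) states that if $\phi''$ is comparable to $\lambda>0$ on an interval of length $L$, then the sum of $e^{\mathrm i\phi(j)}$ over its integers is $O(L\lambda^{1/2}+\lambda^{-1/2}+1)$. Here $\lambda=x/k^2$ and $L=O(k)$, so all partial sums of $e^{\mathrm ih\tau(j)}$ are $O(x^{1/2})$. The partial integrals are $O(k/x)$, hence also $O(x^{1/2})$, because $h\tau'$ is monotone and comparable to $x/k$. Summation and integration by parts give

$$|D_l(h)|\le CMk^{-1}x^{1-d/2}\le CMk^{-d/2},$$

since $d\ge2$. This proves (18).

Now let $h\le1$. For $l<0$ we have $x/k\le2^{(q-1)l}$, so there is a constant $l_0\ge0$ with $x\le\kappa_0k$ for all $l<-l_0$. For $l\ge-l_0$, use the first bound in (18) and $M\le T^{-s}$. For $l<-l_0$, use the second with $r=s+3d/2$ and $M\le T^d$. This gives

$$\sum_l|D_l(h)|\le Cn^{-s-d/2}\Big(\sum_{l\ge-l_0}2^{-qsl+d|l|/2}+\sum_{l<-l_0}2^{-(qd-s-3d/2)|l|}\Big).$$

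Both series converge by the choice of $q$. □

**Proof of Theorem 4:** We begin with the lower bound. Let $c_n$ be any sequence of sums with $n$ nodes, and let $\Lambda=\liminf n^{s+d/2}\|c-c_n\|_2$, which we may assume finite. Fix $0<\ell<1$ and $\eta>0$. Take $G_n$ from Lemma 1 and put $g_n(u)=G_n(nu)$. Pass to a subsequence that attains $\Lambda$ and along which $g_n$ has a weak-star limit $g$ in $L^\infty(0,\infty)$. Then $0\le g\le1$ and $\int_0^\infty(1-g)\,du\le2\pi/\ell$.

Let $\chi\ge0$ belong to some $\mathcal B_r$. For large $n$, the function $\chi(t/n)$ belongs to $\mathcal B_{1-\ell}$. Insert it in (15), discard $t\le\eta n$ on the left, and pass to the limit:

$$\sigma_dA^2\Big(\int_\eta^\infty g\chi\,u^{-1-s}du\Big)^2\le\Lambda^2\int_0^\infty g\chi^2u^{d-1}du.\tag{19}$$

Both sides are continuous in $\chi\in L^2(u^{d-1}du)$. The admissible $\chi$ are dense among the nonnegative elements of that space. Indeed, every real radial Schwartz function is a limit, in the Schwartz topology, of elements of $\bigcup_r\mathcal B_r$, and their squares are admissible. We may therefore take $\chi(u)=u^{-d-s}1_{\{u>\eta\}}$ in (19), which gives

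$$\Lambda^2\ge\sigma_dA^2\int_\eta^\infty g\,u^{-1-2s-d}du\ge\sigma_dA^2\int_{\eta+2\pi/\ell}^\infty u^{-1-2s-d}du.$$

The second inequality holds because the power is decreasing and $\int(1-g)\le2\pi/\ell$. Letting $\eta\to0$ and $\ell\to1$ yields $\Lambda\ge\rho(2\pi)$.

For the upper bound, fix $0<\eta<1$. Choose a smooth $\zeta$ with $0\le\zeta\le1$, supported in $[\eta,2\pi-\eta]$ and equal to 1 on $[2\eta,2\pi-2\eta]$. Write $f=\theta_1+\theta_2+\theta_3$, where

$$\theta_1(t)=f(t)(1-\zeta(t/n))1_{\{t\le2\eta n\}},\qquad\theta_2(t)=At^{-1-s}\zeta(t/n).$$

Lemma 2 replaces $\theta_1$ by $\lceil12\eta n\rceil$ nonnegative atoms, with exponentially small error on $[0,1]$.

Put $\Delta=2\pi-\eta$, and replace $\theta_2$ by masses $\Delta\theta_2(j\Delta)\ge0$ at the nodes $j\Delta$, $1\le j\le n$. Poisson summation gives

$$\sum_j\Delta\theta_2(j\Delta)e^{\mathrm iyj\Delta}-\hat\theta_2(y)=\sum_{m\ne0}\hat\theta_2(y+2\pi m/\Delta).$$

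Here $\hat\theta_2(\xi)$ is $n^{-s}$ times a fixed Schwartz function of $n\xi$, and $2\pi/\Delta>1$. So the right side decays faster than any power of $n$, uniformly for $|y|\le1$. Taking $y=hU$ and averaging shows that the error on $[0,1]$ does too.

We discard $\theta_3$, which satisfies

$$|\theta_3(t)|\le o(1)\,t^{-1-s}1_{\{t\ge\eta n\}}+f(t)1_{\{t\ge(2\pi-2\eta)n\}}.$$

By Plancherel's identity, its contribution to $c$ has norm at most

$$\Big(\sigma_d\int\theta_3^2\,t^{1-d}dt\Big)^{1/2}\le(1+o(1))\,\rho((2\pi-2\eta)n).$$

We have used at most $(1+12\eta)n+1$ nodes. Letting $n\to\infty$ and then $\eta\to0$ gives the matching upper bound, with nonnegative coefficients.

Finally, suppose that $c$ vanishes for $h\ge1$. By (6) and Parseval's identity, the least squared error with nodes $z_1,\dots,z_n$ is $\sigma_d\sum_{j>n}w_jf(z_j)^2z_j^{1-d}$. Since $w_j\to\pi$ and $z_j\sim\pi j$, this is asymptotic to $\rho(\pi n)^2$. □
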